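# Square Root or Linear? Instance-Optimal Evaluation on a Finite Label Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Under extreme class imbalance, a system must be evaluated with far fewer labels than there are negatives per positive. Importance sampling can make this possible, and its proposal is normally chosen to minimize variance. Marchant and Rubinstein give two proposals: a square-root rule for stochastic oracles and a linear rule for deterministic ones. This paper asks which is more accurate on a finite budget, and whether either is optimal.

We determine, up to universal constants, the least mean absolute error of any adaptive unbiased procedure, for every distribution, budget and vector-valued loss. This order is attained by a static proposal that moves from the linear rule to the square-root rule as the budget grows. For scalar losses, no unbiased procedure beats static importance sampling with a control variate by more than a factor of 2.57.

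At prevalence $\epsilon$, the variance-optimal rule can waste a factor of order $\epsilon^{-1/2}$ in labels. The linear rule has the variance of passive sampling, yet it is consistent whenever any unbiased procedure is. It is essentially the only fixed rule with this property.

## 1 Introduction

Suppose that one instance in a million is positive and that we can afford a thousand labels. A calibrated model gives the probability $\eta(x)$ that each instance is positive. How should the labels be spent?

The accepted answer is to sample in proportion to $\sqrt{\eta(x)}$. It descends from Neyman allocation [15], and it minimizes variance in active evaluation [13, 18, 19]. A finite-pool version is variance-optimal even among adaptive designs [21]. Sampling in proportion to $\eta(x)$ looks much worse, because its variance equals that of passive sampling however good the model is.

Both rules appear in the framework of Marchant and Rubinstein [13, Proposition 2], one for each kind of oracle. Their analysis does not compare them. It lets the sample size grow with the imbalance held fixed, and for a deterministic oracle the two rules coincide once the whole pool has been labeled. The label-scarce regime that motivates the framework is left open.

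In this paper we treat that regime directly, measuring mean absolute error in place of variance. Theorem 1 gives the least error of any adaptive unbiased procedure, up to constants that depend on neither the distribution, the budget nor the dimension. It holds at each individual distribution, even against procedures tuned to that distribution. Theorem 2 is the counterpart for deterministic oracles, an absolute-error analogue of the Godambe–Joshi bound [5]. The right proposal turns out to depend on the budget, and the two rules are its endpoints.

For rare positives, this reverses the usual ranking of the rules. The overhead of the linear rule is independent of the imbalance, while that of the square-root rule can be polynomial in it (Theorems 3 and 4). Proofs are given in the appendices.

## 2 Preliminaries

Section 2.1 defines the procedures we compare, and Section 2.2 connects them to performance measures. Section 2.3 shows that variance can misrank proposals.

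### 2.1 Problem formulation

Let $\mathcal X$ and $\mathcal Y$ be finite, and let the marginal $p(x)>0$ be known. A query at $x$ to a *stochastic oracle* returns an independent draw from $p(y|x)$. Given $z:\mathcal X\times\mathcal Y\to\mathbb R^m$, the target is $\mu=\mathbb E\,z(X,Y)$. We write $\bar z(x)=\mathbb E[z(x,Y)\mid x]$, and $\|\cdot\|$ for the Euclidean norm.

**Definition 1 (Unbiased procedure).** A *procedure* with budget $N$ chooses queries $X_1,\dots,X_N$ in turn, using earlier labels and private randomness, and returns an estimate $\hat\mu$. It is *unbiased* if, under every oracle $p'(y|x)$ with the same support as $p(y|x)$, the mean of $\hat\mu$ exists and equals $\sum_{x,y}p(x)p'(y|x)z(x,y)$. Its *error* is $\mathbb E\|\hat\mu-\mu\|$ under the true oracle.

The main example is adaptive importance sampling (AIS) with a control variate $a:\mathcal X\to\mathbb R^m$:

$$
\hat\mu=\mathbb E\,a(X)+\frac1N\sum_{j=1}^N\frac{p(X_j)}{q_j(X_j)}\big(z(X_j,Y_j)-a(X_j)\big),\qquad X_j\sim q_j. \tag{1}
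$$

The proposal $q_j$ may depend on earlier samples. It must be positive wherever $z(x,Y)-a(x)$ can be nonzero. We call the sampler *static* if all $q_j$ equal one fixed $q$. The estimator of [13] is the case $a=0$.

### 2.2 Generalized measures

A generalized measure [13] has the form $G=g(R)$ with $R=\mathbb E\,\ell(X,Y)$. Take $z=\mathrm Dg(R)\,\ell$, with the Jacobian frozen at its true value. Any unbiased estimator $\hat R$ then gives an unbiased $\hat\mu=\mathrm Dg(R)\hat R$, and $\hat\mu-\mu$ is the linear term of $g(\hat R)-G$. This is the term whose variance is minimized in [13].

For precision, recall and F scores, upper bounds need no linearization. Each has the form $G=R_1/(R_1+R_2)$ with nonnegative losses $\ell_1,\ell_2$. Let $\hat G$ be the plug-in estimate from (1) with $a=0$, reading $0/0$ as any number in $[0,1]$. Then

$$
(R_1+R_2)(\hat G-G)=(1-\hat G)(\hat R_1-R_1)-\hat G(\hat R_2-R_2).
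$$

With $z=(\ell_1,\ell_2)/(R_1+R_2)$, the Cauchy–Schwarz inequality gives

$$
(\hat G-G)^2\le|\hat G-G|\le\|\hat\mu-\mu\|. \tag{2}
$$

So a small absolute error in the risk forces a small *squared* error in the measure, however large the variance of $\hat\mu$ may be.

### 2.3 Inadequacy of variance

Leaving aside their lower cutoffs, the two proposals of [13] are

$$
q_{\rm lin}(x)\propto p(x)\,\mathbb E[\|z\|\mid x],\qquad q_{\rm sqrt}(x)\propto p(x)\,\mathbb E[\|z\|^2\mid x]^{1/2}.
$$

For binary labels, put $\eta(x)=p(1|x)$ and $\epsilon=\mathbb E\,\eta(X)$. Consider estimating the prevalence $\epsilon$, which is the denominator of recall. Taking $z=y/\epsilon$ makes the error the *relative error* $\mathbb E|\hat\epsilon/\epsilon-1|$. The two rules become $q\propto p\eta$ and $q\propto p\sqrt\eta$.

**Example 1 (Variance).** Let $a=0$ and $\eta>0$. The variance per draw is $\epsilon^{-2}\sum_xp(x)^2\eta(x)/q(x)-1$. The square-root rule attains the minimum $V-1$, where

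$$
V=\big(\mathbb E\sqrt{\eta(X)}\big)^2/\epsilon^2 .
$$

The linear rule and passive sampling both give $1/\epsilon-1$. Press [16] found the same coincidence for search times.

**Example 2 (A good shortlist).** Let $\epsilon\le1/4$ and $0<w\le1/2$. A shortlist on which $\eta=1/2$ contains a fraction $1-w$ of the positives. The others are spread evenly over the remaining instances, which have mass at least $1/2$.

Under the linear rule, the shortlist's contribution to $\hat\epsilon/\epsilon$ has variance at most $1/N$. The remaining contribution is nonnegative with mean $w$. The relative error is therefore at most $N^{-1/2}+2w$, whatever the value of $\epsilon$.

Under the square-root rule, a draw is positive with probability

$$
\frac{\mathbb E\,\eta^{3/2}}{\mathbb E\,\eta^{1/2}}\le\frac{\epsilon/\sqrt2}{\sqrt{w\epsilon/2}}=\sqrt{\epsilon/w}.
$$

If $N\le\frac12\sqrt{w/\epsilon}$, then with probability at least $1/2$ it sees no positive at all. For $\epsilon=10^{-6}$ and $w=0.01$, the linear rule spends 99% of its labels on the shortlist and the square-root rule spends 1.4%.

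Variance misleads here because it is driven by events too rare to occur within the budget. Absolute error does not have this defect. A nonnegative unbiased estimator satisfies $\mathbb E|\hat\epsilon/\epsilon-1|=2\,\mathbb E(1-\hat\epsilon/\epsilon)_+$, so its relative error tends to zero exactly when $\hat\epsilon/\epsilon\to1$ in probability.

## 3 A budget-aware proposal for label-efficient evaluation

The square-root rule uses the population root mean square of $\|z\|$ at $x$. We replace it by the root mean square that one would expect to *observe* on spending the whole budget at $x$.

**Definition 2.** For $u:\mathcal X\times\mathcal Y\to\mathbb R^m$ and $Y_1,\dots,Y_N$ drawn independently from $p(y|x)$, let

$$
v_N(x;u)=\mathbb E\left[\Big(\frac1N\sum_{j=1}^N\|u(x,Y_j)\|^2\Big)^{1/2}\right],\qquad
\rho_N(u)=\sum_x\frac{p(x)\,v_N(x;u)}{\sqrt N}.
$$

Write $\rho_N=\rho_N(z-\bar z)$.

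At $N=1$, the proposal $q\propto p\,v_N(\cdot\,;z)$ is exactly $q_{\rm lin}$. It converges to $q_{\rm sqrt}$ by the law of large numbers. Moreover $v_N$ is nondecreasing in $N$, because a sample mean is the average of its leave-one-out means and the square root is concave.

### 3.1 Finite-budget analysis

**Theorem 1 (Instance optimality).** *The following hold for every distribution, every $z$ and every $N\ge1$.*

*(i) For any $a$, estimator (1) with the static proposal $q\propto p\,v_N(\cdot\,;z-a)$ has error at most $\frac52\rho_N(z-a)$. In particular, $a=\bar z$ gives error at most $\frac52\rho_N$.*

*(ii) Every unbiased procedure with budget $N$ has error at least $\frac18\rho_N$.*

*(iii) If $m=1$, the infimum of the error of (1) over static proposals and control variates is at most $2e^{1/4}<2.57$ times the error of any unbiased procedure with the same budget.*

If $\rho_N(z-a)=0$, every proposal has zero error. We ignore this case from now on.

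The lower bound is the main difficulty. A Cramér–Rao argument correlates the estimator with a likelihood ratio. To bound absolute error, that ratio must be uniformly bounded, whereas a product of $N$ real factors $1\pm N^{-1/2}$ can be exponentially large in $\sqrt N$. A product of $N$ factors $1\pm iN^{-1/2}$, however, has modulus at most $\sqrt e$. Unbiasedness is a polynomial identity in the oracle, so it persists for complex-valued oracles. We find a suitable one by solving the dual of the problem that selects the proposal. Appendix A has the details.

**Remark 1 (No control variate).** Suppose $\Pr(z=0\mid x)\ge1/2$ for all $x$, as for recall when $\eta\le1/2$. Then $\|\bar z(x)\|\le2v_1(x;z-\bar z)$, so the triangle inequality gives $\rho_N(z)\le3\rho_N$. The estimator of [13] is then optimal up to a constant, and only its proposal needs to change.

### 3.2 Deterministic oracles

Now let each item have one label $y(x)$, so that the target is $\mu_{\rm pool}=\sum_xp(x)z(x,y(x))$. We model the unseen labels as independent draws from a prior $p(y|x)$. The Dirichlet-tree model of [13] has this form given its parameters and block assignments.

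A procedure has budget $N$ if it reads at most $N$ distinct labels. It is unbiased if its mean equals $\mu_{\rm pool}$ for every labeling of positive prior probability. Its error is averaged over the prior. Let $\rho_N^-$ be the sum defining $\rho_N$ with its $4N$ largest terms deleted.

**Theorem 2 (Deterministic oracle).** *(i) Theorem 1(i) remains true when repeated queries return the same label. (ii) Every unbiased procedure with budget $N$ has error at least $\frac1{16}\rho_N^-$. (iii) A non-adaptive unbiased procedure with budget $5N$ has error at most $\frac52\rho_N^-$.*

Up to constants, the only advantage of a deterministic oracle is that $O(N)$ items can be labeled outright. The remaining items call for the same proposal as under a stochastic oracle.

### 3.3 Practicalities

In practice the budget may be open-ended, and the oracle model may be approximate or learned online. Fix $a$ and let $u=z-a$.

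**Proposition 1 (Online variants).** *Estimator (1) satisfies the following bounds.*

*(i) With the schedule $q_j\propto p\,v_j(\cdot\,;u)$, its error is at most $\frac92\rho_N(u)$ at every $N$.*

*(ii) If each $q_j$ is at least $1/c$ times the proposal of Theorem 1(i), its error is at most $\frac52\sqrt c\,\rho_N(u)$.*

*(iii) Let the oracle, stochastic or deterministic, be drawn from any prior. Let $\hat v_j$ and $\hat\rho_j$ be $v_N(\cdot\,;u)$ and $\rho_N(u)$ computed from the posterior predictive before draw $j$. With $q_j\propto p\,\hat v_j$, the error averaged over the prior is at most $\frac92\big(\frac1N\sum_j\mathbb E\hat\rho_j^2\big)^{1/2}$.*

For $a=0$, the schedule in (i) starts at $q_{\rm lin}$ and converges to the asymptotically optimal $q_{\rm sqrt}$. Part (ii) covers mixing with $p$ for sample reuse, as well as models that get $v_N$ right only up to constant factors.

## 4 The two rules under extreme class imbalance

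We return to prevalence estimation, with $a=0$ and $0<\eta\le1/2$. Let $\mathbb E_+$ and $\Pr_+$ refer to the law of $X$ given $Y=1$, and define

$$
\tau_N=\mathbb E_+\big[(1+N\eta(X))^{-1/2}\big].
$$

**Theorem 3 (Cost of each rule).**

*(i) Every unbiased procedure with budget $N$ has relative error at least $\tau_N/5$. The proposal*

$$
q(x)\propto\frac{p(x)\,\eta(x)}{\sqrt{1+N\eta(x)}}
$$

*has relative error at most $\frac52\tau_N$.*

*(ii) The linear rule has relative error at most $\frac52\tau_N^{2/3}$ with budget $N$, and the exponent $2/3$ cannot be increased. It reaches $\frac52\tau_N$ with any budget $N'\ge N/\tau_N$.*

*(iii) The square-root rule reaches $\frac52\tau_N$ with any budget $N'\ge\sqrt{NV}/\tau_N$. This threshold is at most $N\sqrt{2/\epsilon}$, and the order $\epsilon^{-1/2}$ cannot be reduced.*

One should therefore take square roots where $\eta>1/N$ and sample linearly where $\eta<1/N$. The overhead of the linear rule depends only on the target precision, and we next show that this singles it out.

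Given $\varphi:(0,\frac12]\to(0,\infty)$, call the rule $q\propto p\,\varphi(\eta)$ *universal* if the following holds. Along every sequence of distributions and budgets on which some sequence of unbiased procedures has relative error tending to zero, the rule also has relative error tending to zero.

**Theorem 4 (Universality).** *The rule $q\propto p\,\varphi(\eta)$ is universal if and only if $\varphi(t)/t$ is bounded above and below by positive constants.*

The quantity $\tau_N$ also governs recall itself, even if biased estimators are allowed.

**Proposition 2 (Recall).** *Let $G$ be the recall of any classifier $f$. The upper bounds of Theorem 3 hold for $\mathbb E|\hat G-G|$, where $\hat G$ is the plug-in estimate. Conversely, there is an oracle $\eta'$ with $\eta/2\le\eta'\le\eta$ such that every procedure with budget $N$ has mean absolute error in recall at least $\min(G,1-G)\,\tau_N/16$ under $\eta$ or under $\eta'$.*

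## 5 Case study

The gap in Example 2 is not an artifact of its two-level design. We show this analytically for binormal scores. Let $X\sim\mathcal N(0,1)$ for negatives and $X\sim\mathcal N(\nu,1)$ for positives, where $\nu^2=2r\ln(1/\epsilon)$ and $0<r<1$. Give each method $N=\lceil\epsilon^{-c}\rceil$ labels, and let $\epsilon\to0$.

| Method | Threshold for relative variance | Threshold for relative error |
|---|---|---|
| Passive | $1$ | $1$ |
| Square-root rule | $1-r/2$ | $1-3r/4$ |
| Linear rule | $1$ | $1-r$ |
| Best unbiased procedure | – | $1-r$ |

**Proposition 3.** *Each quantity in the table tends to zero if $c$ exceeds its threshold, and stays bounded away from zero if $c$ is below it.*

Variance ranks the linear rule joint last. In error it attains the optimal exponent, and the variance-optimal rule needs $\epsilon^{-r/4+o(1)}$ times as many labels.

## 6 Related work

Existing optimality results for active evaluation mostly concern variance. Square-root proposals appear in active risk estimation [18], active inference [22] and cascade tuning [12]. Kossen et al. [7] sample in proportion to expected loss, and Schmutz et al. [19] prove that the second-moment rule improves on this in variance. The Godambe–Joshi bound [5] gives the least prior-averaged variance of design-unbiased estimators. Yue and Vance [21, Proposition 4] give the variance optimality of the square-root rule over all unbiased designs, adaptive ones included. Theorem 2 takes the same kind of benchmark to absolute error, where the answer changes. Beh and Morio [2] optimize proposals for general losses through their Gaussian limits, so their optimum does not depend on the budget.

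Chatterjee and Diaconis [3] showed that variance can overstate the sample size needed by a given importance sampler. When the log-weights concentrate, a Kullback–Leibler divergence determines it instead. For prevalence, the linear rule minimizes that divergence, so their work anticipates the static rows of our table. Our theorems need no concentration, apply at every precision, and give lower bounds for all adaptive designs and unbiased estimators. For a single sum of independent variables, the order of the mean absolute deviation is classical [6, 11].

The proofs also draw on older ideas. Barankin [1] used duality to characterize locally best unbiased estimators in $L_s$ for $s>1$, in a fixed experiment. Bounded products of complex factors were used by Salem and Zygmund [17] and by McLeish [14]. The function $\phi_b$ below is a smooth version of Huber's loss [4], and joint minimization over its location and scale appears in robust mean estimation [20].

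## 7 Conclusion

We have determined the least absolute error of unbiased active evaluation on every finite budget, up to universal constants. The linear and square-root rules are the small-budget and large-budget limits of one near-optimal proposal. When positives are rare and a single rule must be chosen, only the linear one is universal.

Three limitations remain. The upper bounds need a reasonable model of the oracle, and an overconfident model can hurt the linear rule [19]. For a general nonlinear measure, the lower bounds concern its linear term. Finally, we do not claim that the constants are sharp.

## A Proof of Theorem 1

For $b,t\ge0$, with the convention $0/0=0$, let

$$
\phi_b(t)=\sqrt{t^2+b^2}-b=\frac{t^2}{\sqrt{t^2+b^2}+b}.
$$

This function is nonincreasing in $b$, and it satisfies

$$
\phi_b(t)\le\frac{t^2}{t+b},\qquad \phi_b(t/c)=\frac{\phi_{cb}(t)}{c}\ \ (c>0),\qquad \phi_{b/c}(t)\le c\,\phi_b(t)\ \ (c\ge1). \tag{3}
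$$

### A.1 Upper bound

**Lemma 1.** *Let $u=z-a$. For every $B>0$, estimator (1) satisfies*

$$
\mathbb E\|\hat\mu-\mu\|\le\frac B2+\frac2N\sum_{j=1}^N\mathbb E\sum_{x,y}p(x,y)\,\phi_{NBq_j(x)/p(x)}\big(\|u(x,y)\|\big).
$$

*Proof.* Put $\xi_j=p(X_j)u(X_j,Y_j)/(Nq_j(X_j))$, and let $\mathcal F_j$ be the history after $j$ draws. Then $\hat\mu-\mu=\sum_j(\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-1}])$.

Split $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'=\xi_j\min(1,2B/\|\xi_j\|)$. Use orthogonality of martingale differences for the first part and the triangle inequality for the second. This gives

$$
\mathbb E\|\hat\mu-\mu\|\le\Big(\sum_j\mathbb E\|\xi_j'\|^2\Big)^{1/2}+2\sum_j\mathbb E\|\xi_j''\|
\le\frac B2+\sum_j\mathbb E\Big[\frac{\|\xi_j'\|^2}{2B}+2\|\xi_j''\|\Big].
$$

With $t=\|\xi_j\|$, the bracket equals $t^2/(2B)$ if $t\le2B$, and $2t-2B$ otherwise. In both cases it is at most $2\phi_B(t)$. For the first case, note that $\sqrt{t^2+B^2}+B\le4B$. Finally, condition on $\mathcal F_{j-1}$ and apply the scaling identity in (3) with $c=Nq_j(x)/p(x)$. ∎

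*Proof of Theorem 1(i).* Fix $x$ and draw $Y_1,\dots,Y_N$ as in Definition 2. Let

$$
U_j=\|u(x,Y_j)\|,\qquad Q=\Big(\sum_{j\ge1}U_j^2\Big)^{1/2},\qquad Q'=\Big(\sum_{j\ge2}U_j^2\Big)^{1/2},
$$

and put $\beta=\mathbb EQ=\sqrt N\,v_N(x;u)$. The variable $Q'$ is independent of $U_1$ and has mean at most $\beta$. Symmetry and Jensen's inequality therefore give

$$
\frac\beta N=\mathbb E\frac{U_1^2}{Q}\ge\mathbb E\frac{U_1^2}{U_1+Q'}\ge\mathbb E\frac{U_1^2}{U_1+\beta}.
$$

By (3),

$$
\sum_yp(y|x)\,\phi_{\sqrt Nv_N(x;u)}\big(\|u(x,y)\|\big)\le\frac{v_N(x;u)}{\sqrt N}. \tag{4}
$$

Take $B=\rho_N(u)$ in Lemma 1. Then $NBq(x)/p(x)=\sqrt N\,v_N(x;u)$, so the error is at most $B/2+2B$. ∎

### A.2 Lower bound

**Lemma 2 (Complex oracles).** *Let $m=1$. Let $L(x,y)$ be complex, with $|L|\le C$ and $\mathbb E[L\mid x]=1$ for all $x$. Every unbiased procedure with budget $N$ satisfies*

$$
\mathbb E|\hat\mu-\mu|\ge C^{-N}\,\operatorname{Im}\mathbb E[z(X,Y)L(X,Y)].
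$$

*Proof.* Let $L_{s,t}=1+s(\operatorname{Re}L-1)+t\operatorname{Im}L$. For small real $s,t$, the function $p(y|x)L_{s,t}(x,y)$ is an oracle with the same support as $p(y|x)$. The rule for choosing queries is the same under both oracles. Hence the likelihood ratio of a whole run is $\prod_jL_{s,t}(X_j,Y_j)$, and unbiasedness gives

$$
\mathbb E\Big[(\hat\mu-\mu)\prod_{j=1}^NL_{s,t}(X_j,Y_j)\Big]=\mathbb E[zL_{s,t}]-\mu.
$$

Since $\hat\mu$ is integrable, both sides are polynomials in $(s,t)$. They agree on an open subset of $\mathbb R^2$, so they agree at $(1,i)$, where $L_{s,t}=L$. Take imaginary parts and bound the modulus of the product by $C^N$. ∎

Now set $\delta=1/(4N)$. For a real random variable $Z$ with finite support, define

$$
F_Z(a,b)=(1+\delta)\,\mathbb E\sqrt{(Z-a)^2+b^2}-b,\qquad \kappa(Z)=\inf_{a\in\mathbb R,\ b>0}F_Z(a,b).
$$

For $b\ge0$ we have

$$
F_Z(a,b)\ge\delta b+\mathbb E\,\phi_b(|Z-a|). \tag{5}
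$$

**Lemma 3 (Duality).** *There is a complex function $L$ of $Z$, with $|L|\le1+\delta$ and $\mathbb EL=1$, such that $\Delta=\mathbb E[ZL]-\mathbb EZ$ satisfies $\operatorname{Im}\Delta=\kappa(Z)$ and $|\operatorname{Re}\Delta|\le\kappa(Z)$.*

*Proof.* Write $W=b+i(Z-a)$, so that $F_Z=(1+\delta)\mathbb E|W|-b$. This is convex on $\mathbb R^2$ and at least $\delta|\mathbb EW|$, so it has a minimizer $(a,b)$. Necessarily $b\ge0$, and by continuity the minimum is $\kappa=\kappa(Z)$.

Zero is a subgradient at the minimizer. By the sum rule, there is a complex function $U$ of $Z$ such that

$$
|U|\le1,\qquad W=|W|\,U,\qquad (1+\delta)\,\mathbb E\operatorname{Re}U=1,\qquad \mathbb E\operatorname{Im}U=0.
$$

Set $L=(1+\delta)U$, so that $\mathbb EL=1$. Then

$$
b-i\,\mathbb E[(Z-a)L]=\mathbb E[\overline WL]=(1+\delta)\,\mathbb E|W|=\kappa+b.
$$

Thus $\mathbb E[ZL]=a+i\kappa$. Also $Z-a=|W|\operatorname{Im}U$ and $|W|\ge b$, so

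$$
|\mathbb EZ-a|=\big|\mathbb E[(|W|-b)\operatorname{Im}U]\big|\le\mathbb E|W|-b\le\kappa.\qquad∎
$$

*Proof of Theorem 1(iii).* Let $Z_x$ denote $z(x,Y)$ with $Y\sim p(y|x)$, and put $K=\sum_xp(x)\kappa(Z_x)$. Apply Lemma 3 at each $x$, followed by Lemma 2. Since $(1+\delta)^N\le e^{1/4}$, every unbiased procedure satisfies

$$
\mathbb E|\hat\mu-\mu|\ge e^{-1/4}K. \tag{6}
$$

Conversely, take any $a(x)$ and $b(x)>0$. Use the static proposal $q\propto pb$ and $B=\mathbb E\,b(X)/N$ in Lemma 1. Then $NBq/p=b$ and $B/2=2\delta\,\mathbb E\,b(X)$, so (5) gives

$$
\mathbb E|\hat\mu-\mu|\le2\sum_xp(x)F_{Z_x}(a(x),b(x)). \tag{7}
$$

The infimum of the right side is $2K$. ∎

*Proof of Theorem 1(ii).* When $\mathcal X$ is a single point, (1) is a sample mean. So (7) shows that, for independent copies $Z_1,\dots,Z_N$ of a real variable $Z$,

$$
\mathbb E\Big|\frac1N\sum_jZ_j-\mathbb EZ\Big|\le2\kappa(Z). \tag{8}
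$$

Fix $x$. Let $u_1,\dots,u_N$ be independent copies of the vector $Z_x-\bar z(x)$, and let $\sigma_j$ be independent uniform signs. We use two standard inequalities:

- Symmetrization [10, Lemma 6.3]: $\mathbb E\|\sum_j\sigma_ju_j\|\le2\,\mathbb E\|\sum_ju_j\|$ for independent centered vectors $u_j$.
- Khinchin–Kahane [8]: $(\sum_j\|h_j\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_j\sigma_jh_j\|$ for fixed Euclidean vectors $h_j$.

Together they give $\mathbb E\|\frac1N\sum_ju_j\|\ge v_N(x;z-\bar z)/(2\sqrt{2N})$.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$, so that $\|h\|=\sqrt{\pi/2}\,\mathbb E_\gamma|\langle\gamma,h\rangle|$ for every $h$. Applying (8) to $\langle\gamma,Z_x\rangle$ and averaging over $\gamma$ yields

$$
\sqrt{\pi/2}\;\mathbb E_\gamma\,\kappa(\langle\gamma,Z_x\rangle)\ge\frac{v_N(x;z-\bar z)}{4\sqrt{2N}}. \tag{9}
$$

For each fixed $\gamma$, the estimate $\langle\gamma,\hat\mu\rangle$ is unbiased for the scalar problem $\langle\gamma,z\rangle$. Apply (6) to it, average over $\gamma$, and use (9):

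$$
\mathbb E\|\hat\mu-\mu\|\ge\frac{e^{-1/4}}{4\sqrt2}\,\rho_N\ge\frac{\rho_N}{8}.\qquad∎
$$

## B Proof of Theorem 2

*(i) and (iii).* Apply Lemma 1 conditionally on the labeling, viewed as an oracle made of point masses. For a static proposal the bound is linear in the oracle, so averaging over the prior recovers the stochastic-oracle bound. This proves (i). For (iii), label the $4N$ deleted items outright. Apply (i) to the rest, by setting $z=0$ on the deleted items and taking $a=\bar z$.

*(ii).* Let $S$ be the random set of items read, and let $J=\{x:\Pr(x\in S)\le1/4\}$. Since $|S|\le N$, at most $4N$ items lie outside $J$.

First let $m=1$. For $x\in J$, let $L_x$ be the function of $y(x)$ supplied by Lemma 3 for $Z_x$. For $x\notin J$, let $L_x=1$. Define

$$
u_x=p(x)\big(z(x,y(x))-\bar z(x)\big),\qquad \Delta_x=\mathbb E[u_xL_x],\qquad \Lambda=\prod_{x\in\mathcal X}L_x,\qquad \Lambda_S=\prod_{x\in S}L_x.
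$$

Let $\mathcal H$ record the private randomness and the labels read. Given the private randomness, whether a particular run occurs depends only on the labels read in that run. So, given $\mathcal H$, the unread labels remain independent with their prior laws.

Write $\zeta=\hat\mu-\mu_{\rm pool}=D-\sum_{x\notin S}u_x$, where $D$ is $\mathcal H$-measurable. Then

$$
\mathbb E[\Lambda\mid\mathcal H]=\Lambda_S,\qquad
\mathbb E[\zeta\Lambda_S\mid\mathcal H]=\Lambda_SD,\qquad
\mathbb E[\zeta\Lambda\mid\mathcal H]=\Lambda_S\Big(D-\sum_{x\notin S}\Delta_x\Big).
$$

Since $\Lambda$ is a function of the labeling, unbiasedness gives $\mathbb E[\zeta\Lambda]=0$. Also $\mathbb E\Lambda_S=\mathbb E\Lambda=1$, and $\Delta_x=0$ outside $J$. Therefore

$$
\mathbb E[\zeta\Lambda_S]=\sum_{x\in J}\Delta_x\big(1-\mathbb E[\Lambda_S\mathbf 1_{x\in S}]\big).
$$

We have $|\Lambda_S|\le e^{1/4}$. For $x\in J$, Lemma 3 gives $\operatorname{Im}\Delta_x=p(x)\kappa(Z_x)$ and $|\Delta_x|\le\sqrt2\,p(x)\kappa(Z_x)$. Taking imaginary parts,

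$$
e^{1/4}\,\mathbb E|\zeta|\ge\Big(1-\frac{\sqrt2\,e^{1/4}}4\Big)\sum_{x\in J}p(x)\kappa(Z_x)\ge\frac12\sum_{x\in J}p(x)\kappa(Z_x).
$$

For general $m$, apply this to $\langle\gamma,z\rangle$. The set $J$ does not depend on $\gamma$, so (9) bounds the error below by

$$
\frac1{16}\sum_{x\in J}\frac{p(x)\,v_N(x;z-\bar z)}{\sqrt N}\ge\frac{\rho_N^-}{16}.\qquad∎
$$

## C Proof of Proposition 1

We suppress the argument $u$ in $v_j$, and write $\bar v_j=\mathbb E\,v_j(X)$.

*(i).* Take $B=\rho_N(u)=\bar v_N/\sqrt N$. For $j\le N$ we have $\bar v_j\le\bar v_N$, so $NBq_j/p\ge\sqrt j\,v_j$. Lemma 1, together with (4) at budget $j$, bounds the error by

$$
\frac B2+\frac2N\sum_{j=1}^N\frac{\bar v_j}{\sqrt j}\le\frac B2+4B.
$$

*(ii).* Take $B=\sqrt c\,\rho_N(u)$, so that $NBq_j/p\ge\sqrt N\,v_N/\sqrt c$. By Lemma 1, (3) and (4), the error is at most $B/2+2B$.

*(iii).* The support of the posterior predictive almost surely contains that of the true oracle, so Lemma 1 applies conditionally on the oracle. Average over the prior. Since $q_j$ is $\mathcal F_{j-1}$-measurable, this replaces $p(y|x)$ in the $j$th term by the posterior predictive.

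Now $NBq_j/p=(B/\hat\rho_j)\sqrt N\,\hat v_j$. By (3) and (4), the $j$th term is at most

$$
\mathbb E\big[\hat\rho_j\max(1,\hat\rho_j/B)\big]\le\mathbb E\hat\rho_j+\mathbb E\hat\rho_j^2/B.
$$

When $\hat\rho_j=0$, any proposal may be used and it contributes nothing. With $B^2=\frac1N\sum_j\mathbb E\hat\rho_j^2$, the error is at most $B/2+4B$. ∎

## D Proofs of Theorems 3 and 4

For a static proposal with budget $N$, let $\lambda(x)=N\epsilon\,q(x)/p(x)$. Lemma 1 and (3) give, for every $B>0$,

$$
\mathbb E|\hat\epsilon/\epsilon-1|\le\frac B2+2\,\mathbb E_+\frac1{1+B\lambda(X)}. \tag{10}
$$

For a converse, fix $t>0$. The expected number of positives drawn from $\{\lambda\le t\}$ is $\mathbb E_+[\lambda\mathbf 1_{\lambda\le t}]\le t$. The contribution of all other positives to $\hat\epsilon/\epsilon$ has mean $\Pr_+(\lambda>t)$. By Markov's inequality,

$$
\Pr(\hat\epsilon\ge\epsilon/2)\le t+2\Pr\nolimits_+(\lambda>t). \tag{11}
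$$

*Proof of Theorem 3(i).* Choose $\theta(x)\in(0,\pi/2)$ with $\sin^2\theta=1/(8(1+N\eta))$, and set

$$
L(x,1)=e^{i\theta},\qquad L(x,0)=\frac{1-\eta e^{i\theta}}{1-\eta}.
$$

Then $\mathbb E[L\mid x]=1$, and

$$
|L(x,0)|^2=1+\frac{2\eta(1-\cos\theta)}{(1-\eta)^2}\le1+8\eta\sin^2\theta\le1+\frac1N.
$$

By Lemma 2, the relative error is at least $e^{-1/2}\,\mathbb E_+\sin\theta=\tau_N/\sqrt{8e}\ge\tau_N/5$.

For the stated proposal, take $B=\tau_N$. Then $1+B\lambda=1+N\eta/\sqrt{1+N\eta}\ge\sqrt{1+N\eta}$, and (10) gives $\frac52\tau_N$.

*Proof of Theorem 3(ii).* Here $\lambda=N\eta$. For $B\le1$ we have $(1+B\lambda)^2\ge B(1+\lambda)$, so the bound (10) is at most $B/2+2\tau_N/\sqrt B$. Take $B=\tau_N^{2/3}$. With budget $N'\ge N/\tau_N$, take instead $B=\tau_N$, so that $B\lambda\ge N\eta$.

For sharpness, let $k\ge2$ be an integer and $N=k^3$. Take two points, with $\eta=1/2$ and $\eta=k^{-2}$, carrying fractions $1-1/k$ and $1/k$ of the positives. Any such fractions are realized by choosing $p\propto\Pr_+/\eta$. Then $\tau_N\le3k^{-3/2}$.

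Under the linear rule, the second point contributes $T/k$ to $\hat\epsilon/\epsilon$, where $T\sim\operatorname{Bin}(N,1/N)$ and $\mathbb E|T-1|=2(1-1/N)^N\ge1/2$. The contribution of the first point has variance at most $1/N$. So the relative error is at least $1/(2k)-k^{-3/2}$. Letting $k\to\infty$ rules out any exponent above $2/3$.

*Proof of Theorem 3(iii).* With budget $N'$ we have $\lambda=N'\sqrt{\eta/V}$. Taking $B=\tau_N$ gives $1+B\lambda\ge1+\sqrt{N\eta}\ge\sqrt{1+N\eta}$, and (10) applies. The bound on the threshold follows from $V\le1/\epsilon$ and $\tau_N\ge(2N)^{-1/2}$.

For sharpness, take Example 2 with $w=1/20$ and $N=400$. Then $\frac52\tau_N\le\frac52(\sqrt{2/N}+w)<1/2$ for every $\epsilon$. The square-root rule has relative error at least $1/2$ at every budget up to $\frac12\sqrt{w/\epsilon}$. ∎

*Proof of Theorem 4.* For the rule $\varphi$,

$$
\lambda=\frac{N\varphi(\eta)}{\mathbb E_+[\varphi(\eta)/\eta]}.
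$$

Suppose $\varphi(t)/t$ varies by at most a factor $c$. Then $\lambda\ge N\eta/c$. As in the proof of Theorem 3(ii), the bound (10) is at most $(\frac12+2c)\tau_N^{2/3}$. By Theorem 3(i), this tends to zero whenever the relative error of some sequence of unbiased procedures does.

Otherwise, there is a sequence of pairs $\alpha,\beta\in(0,\frac12]$ along which

$$
\Gamma=\frac{\varphi(\beta)/\beta}{\varphi(\alpha)/\alpha}\to\infty.
$$

Take two points with $\eta=\alpha$ and $\eta=\beta$, the second carrying a fraction $\Gamma^{-1/2}$ of the positives. Let $N=\lceil\Gamma^{1/4}/\alpha\rceil$. Then $\tau_N\le\Gamma^{-1/8}+\Gamma^{-1/2}\to0$, so the proposal of Theorem 3(i) succeeds.

Under the rule $\varphi$, however, the first point has $\lambda\le N\alpha\,\Gamma^{-1/2}\le2\Gamma^{-1/4}$. By (11), $\Pr(\hat\epsilon\ge\epsilon/2)\to0$. ∎

## E Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Take $z=(yf(x),\,y(1-f(x)))/\epsilon$ in (2). Then $\|z\|=y/\epsilon$. Since the bound in Lemma 1 depends only on $\|z\|$, the right side of (10) also bounds $\mathbb E|\hat G-G|$. All the upper bounds of Theorem 3 were derived from (10).

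The converse uses Le Cam's two-point method [9]. One of the sets $\{f=0\}$ and $\{f=1\}$ contributes at least half of $\tau_N$. On that set let $\eta'=\eta\,(1-\frac12(1+N\eta)^{-1/2})$, and elsewhere let $\eta'=\eta$. This removes positive mass $d\ge\epsilon\tau_N/4$ from the set. The new recall $G'$ satisfies

$$
|G'-G|\ge\min(G,1-G)\,\frac d{\epsilon-d}\ge\frac{\min(G,1-G)\,\tau_N}{4}.
$$

Each query has Kullback–Leibler divergence at most $(\eta-\eta')^2/(\eta(1-\eta))\le1/(2N)$. By the chain rule and Pinsker's inequality, the laws of the two runs are within total variation distance $1/2$. The two mean absolute errors therefore sum to at least $|G'-G|/2$. ∎

*Proof of Proposition 3.* The proofs of Lemmas 1 and 2, and of (10) and (11), hold for $\mathcal X=\mathbb R$ with sums replaced by integrals. Here

$$
\frac1{\eta(x)}=1+\frac{1-\epsilon}{\epsilon}\,e^{-\nu x+\nu^2/2}.
$$

Under $\Pr_+$ we have $\nu X-\nu^2/2=\nu^2/2+O_P(\nu)$, so $\eta(X)=\epsilon^{1-r+o_P(1)}$. Also

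$$
\sqrt V=\mathbb E_+\eta^{-1/2}\asymp1+\epsilon^{-1/2}e^{-\nu^2/8},
$$

so $V\asymp\epsilon^{-(1-r/2)}$. Example 1 now gives the variance column.

For passive, square-root and linear sampling respectively, $\lambda$ equals

$$
N\epsilon,\qquad N\sqrt{\eta/V}=N\epsilon^{1-3r/4+o_P(1)},\qquad N\eta=N\epsilon^{1-r+o_P(1)}.
$$

Above the stated threshold, $\lambda\to\infty$ in $\Pr_+$-probability, and (10) shows that the error vanishes. Below it, $\lambda\to0$ in $\Pr_+$-probability, and (11) shows that the error is at least $1/2-o(1)$.

For the last row, the linear rule supplies the upper bound. For the lower bound, use the function $L$ from the proof of Theorem 3(i) where $\eta\le1/2$, and $L=1$ elsewhere. Every unbiased procedure then has relative error at least

$$
\tfrac15\,\mathbb E_+\big[\mathbf 1_{\eta\le1/2}\,(1+N\eta)^{-1/2}\big],
$$

which tends to $1/5$ when $c<1-r$. ∎
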